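# On the Size of Stochastic Dominance Optimal Sets for Independent, Identically Distributed Returns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider $n$ alternatives, each represented by the empirical distribution of $T$ returns, with all returns drawn independently from one continuous distribution. Let $T\to\infty$ and $n=T^{\alpha+o(1)}$. With probability tending to one, the first-order optimal set contains almost all alternatives if $\alpha<1/2$, and has $T^{\frac32(2\alpha)^{1/3}-1+o(1)}$ members if $\alpha>1/2$. In the latter case it is smaller than the admissible set by a power of $T$.

A square-root law is then proved for every class of increasing concave utility functions, when the positive part of the return has moments of all orders. For any $\eta>0$, convex dominance among $T^\eta\sqrt n$ alternatives asymptotically discards at least as large an expected share as pairwise dominance among $n$. Finally, for order $k\ge2$ and $\alpha\ge1$, under tail conditions met by uniform, normal, and lognormal returns, the exponent of the optimal set lies within constant factors of $\alpha^{1/(2k+1)}$.

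---

A STOCHASTIC DOMINANCE RULE IS USEFUL to the extent that it shortens the list of alternatives an investor has to examine. Each class of utility functions gives two such lists:

(i) the admissible set, whose members are not dominated by any single rival, and

(ii) the optimal set, whose members are best for at least one investor in the class.

Fishburn [8] characterized the second list through dominance by mixtures of rivals, or convex stochastic dominance. Bawa, Bodurtha, Rao, and Suri [3] made this characterization operational. For 896 securities observed over 72 months, their linear programs reduced admissible sets of 682, 35, and 19 securities to optimal sets of 454, 25, and 13 at the first three orders. They concluded that convex dominance is a substantially more effective screen. One data set cannot show how large an optimal set should be, how much mixtures gain over pairwise comparisons, or how much each additional order removes.

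We answer these questions in the benchmark case where all returns are independent and have the same distribution. All alternatives are then equally good, so the results also measure how much elimination is produced by sampling error alone.

Sampling error in dominance analysis was simulated by Kroll and Levy [15], and Post [18, 19] developed statistical tests of efficiency and optimality. The number of undominated random vectors has been studied since Barndorff-Nielsen and Sobel [2], and Jacobovic and Zuk [13] treat growing dimension with independent coordinates. Our starting idea comes from Dyer, Füredi, and McDiarmid [7]: the convex hull of $n$ random points resembles the set where a large deviation rate function is at most $\log n$. Hayakawa, Lyons, and Oberhauser [12] determine the number of points needed to capture a given point, for arbitrary distributions, up to a factor of the dimension. In our problem that factor is at least of order $T$, which exceeds the threshold we seek. We are not aware of earlier results on the size of optimal sets when $n$ and $T$ grow together.

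Section I states the results. Section II shows how to classify an alternative by a single score. Section III treats first-order dominance, Section IV proves the square-root law, and Section V treats higher orders. Section VI concludes.

## I. Optimal Sets for Sampled Return Distributions

### A. Notation and Preliminaries

Let $F$ be a continuous distribution function with quantile function $Q$. A *record* $x=(x_1,\dots,x_T)$ consists of independent draws from $F$. The choice set consists of $n$ independent records. An investor with utility $u$ values $x$ at $P_xu=T^{-1}\sum_tu(x_t)$.

Utility functions are defined on an open interval of $F$-probability one. Let
$$U_k=\{u\in C^k:\ (-1)^{j-1}u^{(j)}>0,\ j=1,\dots,k\}.$$
For a class $U$, the optimal set $O_U(n)$ contains the records that maximize $P_xu$ over the choice set for some $u\in U$. A record $y$ dominates $x$ if $P_yu\ge P_xu$ for all $u\in U$, strictly for some. The admissible set $A_U(n)$ contains the undominated records. We write $O_k$ and $A_k$ when $U=U_k$.

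Our lower bounds on $|O_U|$ count records that some investor strictly prefers to every rival. Our upper bounds discard records to which every investor strictly prefers one mixture of rivals. The results are therefore the same under the convex dominance definition of the optimal set, however ties are treated.

All limits are as $T\to\infty$, and "whp" means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line. Put
$$\tau=\log T,\qquad B=\log\tau,\qquad d=\tau^{2/5},\qquad h(v)=v\log v-v+1.$$
We often use the *quantile scale*, on which each return $x_t$ is replaced by the uniform variable $F(x_t)$. On this scale $F_x$ is the empirical distribution function of $x$, and $N_x=TF_x$. The standard normal distribution function is $\Phi$.

### B. The Size of the Optimal and Admissible Sets

**THEOREM 1 (First-Order Optimal Set).** *Let $F$ be continuous and $n=T^{\alpha+o(1)}$, with $\alpha>0$. The following limits hold in probability.*

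(i) *If $\alpha<1/2$, then $|O_1|/n\to1$.*

(ii) *If $\log n=\frac12\tau+\frac12(s+o(1))\sqrt{3\tau}$ for a fixed real $s$, then $|O_1|/n\to1-\Phi(s)$.*

(iii) *If $\alpha>1/2$, then*
$$\frac{\log|O_1|}{\log T}\to\varphi(\alpha):=\tfrac32(2\alpha)^{1/3}-1.$$

**THEOREM 2 (First-Order Admissible Set).** *In the same setting, $|A_1|/n\to1$ in probability if $\alpha<1$. There is an absolute constant $c>0$ such that, for every $\alpha\ge1$, whp $|A_1|\ge|O_1|^{1+c}$.*

Note that $\varphi(\alpha)<\alpha$ for $\alpha>1/2$. Thus for $1/2<\alpha<1$, almost every alternative is admissible and almost none is optimal.

**THEOREM 3 (Square-Root Law).** *Let $F$ be continuous, with $\int_0^\infty r^p\,dF(r)<\infty$ for all $p>0$. Let $U$ be any nonempty class of strictly increasing concave functions, and fix $\eta>0$. If $m\ge T^\eta\sqrt n$, then*
$$\frac{E|O_U(m)|}{m}\le\frac{E|A_U(n)|}{n}+o(1).$$

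This covers every order $k\ge2$, as well as decreasing absolute risk aversion.

**THEOREM 4 (Higher-Order Optimal Sets).** *Fix $k\ge2$. Suppose $Q'$ is continuous and positive on $(0,1)$. Suppose $Q'(p)$ and $Q'(1-p)$ vary regularly as $p\to0$, the former with index $-1-\xi$, where $\xi<1/(2k-2)$. There are $\alpha_0,c,C>0$, depending only on $F$ and $k$, such that the following hold for $n=T^{\alpha+o(1)}$.*

(i) *If $0<\alpha<\alpha_0$, then $|O_k|/n\to1$ in probability.*

(ii) *If $\alpha\ge1$, then whp*
$$c\,\alpha^{1/(2k+1)}\le\frac{\log|O_k|}{\log T}\le C\,\alpha^{1/(2k+1)}.$$

The hypotheses hold for uniform, normal, and lognormal returns, and for Student returns with more than $2k-2$ degrees of freedom.

## II. A Procedure for Classifying Records

In this section $U$ is a class of strictly increasing functions that is closed under addition and multiplication by positive constants.

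### A. Records with a High Score

Define the *score*
$$\Lambda_U(x)=\sup_{u\in U}\Big[\sum_tu(x_t)-T\log\int e^u\,dF\Big].\tag{1}$$

**LEMMA 1.** *If $m_T=nP(\Lambda_U>\log n+B)\to\infty$, then whp $|O_U|\ge(1-o(1))m_T$.*

*Proof:* Suppose the bracket in (1) exceeds $\log n+B$ for some $u$. By Markov's inequality, an independent record $y$ has $P_yu\ge P_xu$ with probability at most $1/(n\tau)$. The expected number of such high-scoring records that are not optimal is thus at most $m_T/\tau$. The number of high-scoring records is binomial with mean $m_T$. ∎

### B. Construction of Dominating Mixtures

Work on the quantile scale, and fix $b$ with $1/(2T)\le1-b\le2/T$. Call a probability density $g$ on $[0,1]$ *regular* if it is nondecreasing and is constant on $(b,1]$. Write $G$ for its distribution function and $K(g)=T\int h(g)$. In the next two lemmas $g$ is regular, $K(g)\le C_0\tau$, and constants depend only on $C_0$.

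The first lemma improves $G$ by a safety margin at little cost.

**LEMMA 2.** *Let $2\le\kappa\le\tau$, $0<\varepsilon\le1/2$, and $\Delta(p)=\kappa/T+\varepsilon\sqrt{p(1-p)/T}$. For large $T$ there is a regular density $\tilde g$ with*
$$\tilde G=(G-\Delta(G))_+\ \text{ on }[0,b],\qquad K(\tilde g)\le K(g)+CB(\kappa+\varepsilon\tau),$$
*and with $|\log\tilde g|\le CB$ wherever $\tilde g>0$.*

*Proof:* Since $T(1-b)h(g(1))\le K(g)$, we have $g\le C\tau$. Hence $\beta=G(b)$ satisfies $1/(2T)\le1-\beta\le C\tau/T$.

Let $\psi(p)=(p-\Delta(p))_+$ on $[0,\beta]$, continued linearly to $\psi(1)=1$. As $\Delta$ is concave and positive, $-\Delta'(\beta)\le\Delta(\beta)/(1-\beta)$. Therefore $\psi$ is convex, and $\tilde g=\psi'(G)g$ is regular.

The last zero $p_0$ of $\psi$ satisfies $\kappa\le Tp_0\le2\kappa$. Let $G(t_0)=p_0$. Jensen's inequality gives $Tt_0h(p_0/t_0)\le K(g)$, so $t_0\le C\tau/T$. Consequently $g\ge p_0/t_0\ge c/\tau$ beyond $t_0$. Also $|\psi'-1|\le\varepsilon$ on $(p_0,\beta)$, and $1\le\psi'\le2\kappa+2$ on $(\beta,1)$. This bounds $\log\tilde g$.

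Now write
$$K(\tilde g)-K(g)=T\int h(\psi')\,dp+T\int(\psi'(G)-1)\,g\log g\,dt,$$
and split both integrals according to the value of $p=G(t)$.

- The range $p<p_0$ contributes at most $Tp_0[1+\log(t_0/p_0)]\le C\kappa B$, by Jensen's inequality.
- The range $p>\beta$ contributes at most $CB\,T\Delta(\beta)\le CB(\kappa+\varepsilon\sqrt\tau)$, since $h(1+v)\le v\log(1+v)$ for $v\ge0$.
- On the remaining range, $T\int(\psi'-1)^2\le C\varepsilon^2\tau$. We have $h(v)\le(v-1)^2$, and $v\log^2v\le CBh(v)$ for $v\le\tau^3$. By the Cauchy–Schwarz inequality the contribution is at most $C\varepsilon\tau\sqrt B$. ∎

The mixture weights will be importance weights. Chatterjee and Diaconis [5] show that the sample size needed for importance sampling is about the exponential of the relative entropy. Their error term is the fluctuation of the log likelihood ratio, here of order $\sqrt\tau$, which is too large for Theorem 1(ii). We avoid it by truncating the weights so that the resulting bias is a first-order improvement.

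**LEMMA 3.** *Take $N\ge\exp(K(g)+2d)$ independent records. For large $T$, with probability at least $1-e^{-\tau^2}$, some convex combination $M$ of their empirical distribution functions satisfies $M\le G$ on $[0,b]$, strictly on an interval.*

*Proof:* Apply Lemma 2 with $\kappa=2$ and $\varepsilon=1/\tau$, and put $L=K(\tilde g)\le K(g)+CB$. Give the record $y$ the weight
$$W(y)=\chi\Big(\sum_t\log\tilde g(y_t)-L\Big)\prod_t\tilde g(y_t),\qquad\chi(s)=\big(1-|s/d-\tfrac12|\big)_+ .$$
Then $0\le W\le\overline W:=e^{L+3d/2}$.

Let $S$ be the sum of $\log\tilde g$ over $T-1$ independent draws from $\tilde g$. Its mean is $L+O(B)$, and its variance satisfies $\sigma^2\le T\int\tilde g\log^2\tilde g\le CB\tau$. Put $\omega(v)=E\chi(S+v-L)$. We claim that $\omega$ is nondecreasing and at least $1/\tau$ for $|v|\le CB$. Almost everywhere,
$$d\cdot\omega'(v)=P\big(|S+v-L|<d/2\big)-P\big(|S+v-L-d|<d/2\big).$$
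If $\sigma\le d/10$, this is positive by Chebyshev's inequality. Otherwise, by the Berry–Esseen theorem, it is within $CB/\sigma$ of the same expression with $S+v-L$ replaced by a centered normal variable of variance $\sigma^2$. That expression is at least $c(d/\sigma)^3$, and $d^3/(B\sigma^2)\to\infty$. The same two cases give
$$\omega(v)\ge\tfrac14P(|S+v-L|\le d/4)\ge c\min(1,d/\sigma)\ge1/\tau,$$
which proves the claim.

It follows that $EW=\int\tilde g\,\omega(\log\tilde g)\ge1/\tau$. Since $\omega(\log\tilde g)$ is nondecreasing on the support of $\tilde g$,
$$E[W F_y(t)]=\int_0^t\tilde g\,\omega(\log\tilde g)\le\tilde G(t)\,EW.$$

Fix $t\in[t_0,b]$, with $t_0$ as in the proof of Lemma 2. Put $p=G(t)$, $s=\sqrt{Tp(1-p)}$, and $Z=W\cdot(N_y(t)-Tp+1)$. Then
$$EZ\le-(1+\varepsilon s)EW\le-(1+s)/\tau^2.$$
Under sampling from $\tilde g$, the count $N_y(t)$ is binomial with mean $Tp-2-\varepsilon s$ and variance at most $C(1+s)^2$. As $W\le\prod_t\tilde g(y_t)$, the moment bounds for a binomial variable give
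$$E|Z|^j\le\overline W^{\,j-1}j!\,[C(1+s)]^j,\qquad j\ge2.$$
By Bernstein's inequality, the sum of $Z$ over the $N$ records is negative except with probability at most $\exp(-cN/(\overline W\tau^4))$. Here $N/\overline W\ge e^{d/3}$.

Apply this at no more than $T+1$ points, running from $t_0$ to $b$, between which $G$ increases by at most $1/T$. If all the sums are negative, the total weight is positive and the weighted mixture satisfies $M<G-1/T$ at these points. Hence $M<G$ on $[t_0,b]$. Below $t_0$ we have $M=0$. ∎

### C. Records with a Low Score

Extreme observations are handled separately. On the quantile scale, let $R$ be the number of observations of $x$ outside $[1/T,1-2/T]$. Let $x^\circ$ be the other $T^\circ=T-R$ observations. Let $\nu$ be the uniform distribution on $J=[1/T,1-1/T]$, and put
$$\bar u(p)=u\big(Q(\min\{p,1-2/T\})\big),\qquad\Lambda^\circ=\sup_{u\in U}\Big[\sum_t\bar u(x^\circ_t)-T^\circ\log\int e^{\bar u}d\nu\Big]\ge0.$$

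Say that a rival *qualifies* if it has no observation below $1/T$ and exactly $R$ above $1-1/T$, and if these, in time order, exceed the $R$ outside observations of $x$. Given $x$, this has probability
$$\pi=\binom TR T^{-R}(1-2/T)^{T-R}\prod_{\text{outside}}\min\{1,T(1-x_t)\}.$$
Given $R$, the variables $\pi$ and $\Lambda^\circ$ are independent. For $0<\theta<1$, each factor of the product has $(-\theta)$th moment at most $1/(1-\theta)$. Since $R$ is binomial with parameters $T$ and $3/T$,
$$E\pi^{-\theta}\le\sum_{r\ge0}\Big(\frac3{1-\theta}\Big)^r(r!)^{\theta-1}=:C_\theta<\infty.\tag{2}$$

**LEMMA 4.** *If $\log n=O(\tau)$, then*
$$E|O_U|\le nP\big(R\le T/2,\ \Lambda^\circ+\log(1/\pi)>\log n-3d\big)+o(1).\tag{3}$$
*In particular, suppose that $Z\ge1$, that $\theta\in(0,1)$ is fixed, and that $P(\Lambda^\circ>\ell\mid R)\le Ze^{-\theta\ell}$ whenever $0\le\ell\le\log n$ and $R\le T/2$. Then*
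$$E|O_U|\le Z\,n^{1-\theta}\,T^{o(1)}.\tag{4}$$

*Proof:* The event $R>T/2$ has probability $o(1/n)$. Fix $x$ with $R\le T/2$ and $n\pi\ge e^{\Lambda^\circ+3d}$. Rescale $J$ to $[0,1]$, use the sample size $T^\circ$, and let $b$ be the image of $1-2/T$. The set $\mathcal G$ of regular densities with $K(g)\le\Lambda^\circ$ is convex. By Helly's theorem it is compact in $L^1$.

For $u\in U$, consider the densities $g_\lambda\propto e^{\lambda\bar u}$, $\lambda\ge0$. The mean of $\bar u$ under $g_\lambda$ increases continuously to $\max\bar u$. We have $g_0\in\mathcal G$. Moreover, $g_\lambda\in\mathcal G$ whenever this mean is at most the sample mean of $\bar u$ over $x^\circ$, by the definition of $\Lambda^\circ$. Thus, for each $u$, the supremum of the means over $\mathcal G$ is at least the sample mean.

Kneser's minimax theorem [14] permits the interchange of maximum and infimum for a function that is affine on each of two convex sets and continuous on the compact set over which one maximizes. So a single $g\in\mathcal G$ gives every $\bar u$ a mean at least equal to its sample mean.

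At least $e^{\Lambda^\circ+2d}$ rivals qualify, except with probability $\exp(-ce^{3d})$. Their remaining observations are independent samples from $\nu$. By Lemma 3, except with probability $o(1/n)$, a mixture of these samples gives every $\bar u$ a strictly larger mean than $g$ does. Restoring the outside observations and replacing $\bar u$ by $u\circ Q$ only favors the rivals. Hence $x$ is not optimal, which proves (3). Inequality (4) follows from (2) and (3). ∎

## III. First-Order Optimal and Admissible Sets

### A. The Distribution of the Score

Write $\Lambda=\Lambda_{U_1}$. By smooth approximation, $\Lambda$ is the maximum of $\sum_t\log g(x_t)$ over nondecreasing densities on the quantile scale. Throughout this section we reflect that scale, so that small observations are good and the densities are nonincreasing.

Represent the order statistics as $S_j/S_{T+1}$, where $S$ is a random walk with standard exponential steps. The maximizing density $\hat g$ is Grenander's estimator, the slope of the least concave majorant of $F_x$. Its pieces correspond to the linear pieces, or *faces*, of the greatest convex minorant of $(S_j)_{0\le j\le T}$. On a face of length $k$ and increment $Y$, we have $\hat g=kS_{T+1}/(TY)$. With $D(k,Y)=Y-k-k\log(Y/k)$, this gives
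$$\Lambda=\big[L-D(T,S_T)\big]+T\log(S_{T+1}/S_T),\qquad L=\sum_{\text{faces}}D(k,Y).\tag{5}$$
The bracket depends only on the ratios $S_j/S_T$, so it is independent of $(S_T,S_{T+1})$. The term after it is standard exponential.

We use Sparre Andersen's theorem in the following form (see Abramson and Pitman [1]). The face lengths are distributed as the cycle lengths of a uniform permutation of $T$ objects. Given the lengths, the increments are independent, and that of a face of length $k$ is distributed as $S_k$. Groeneboom and Pyke [11] applied this representation to Grenander's estimator.

Fix $\theta<1$, and put $\varepsilon=1-\theta$ and $z=\varepsilon^{-1/2}$. Integration and Stirling's formula give
$$z_k:=Ee^{\theta D(k,S_k)}=\frac{(k/e)^{\theta k}\,\Gamma(k\varepsilon)}{\varepsilon^{k\varepsilon}\,\Gamma(k)}=z+O(1/k).$$
By the cycle index formula, $a_T=Ee^{\theta L}$ has generating function
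$$\sum_Ta_Ts^T=\exp\sum_k\frac{z_ks^k}k=(1-s)^{-z}\exp\sum_k\frac{(z_k-z)s^k}k .$$
Power series with coefficients $O(k^{-2})$ form a Banach algebra, so the last factor has such coefficients. The coefficients of $(1-s)^{-z}$ are asymptotic to $T^{z-1}/\Gamma(z)$. By convolution, $a_T$ is asymptotic to a positive multiple of $T^{z-1}$. From (5),
$$Ee^{\theta\Lambda}=\frac{a_T}{(1-\theta)z_T}=(C(\theta)+o(1))\,T^{z-1},\tag{6}$$
locally uniformly in $\theta<1$. Here $C(\theta)$ is continuous and positive, with $C(0)=1$.

Taking $\theta=s/\sqrt\tau$ in (6) recovers Groeneboom's [10] limit theorem
$$\frac{\Lambda-\tau/2}{\sqrt{3\tau}/2}\Rightarrow N(0,1).\tag{7}$$
Since $dz/d\theta=z^3/2$, the Gärtner–Ellis theorem also gives
$$P\big(\Lambda>(\alpha+o(1))\tau\big)=T^{\varphi(\alpha)-\alpha+o(1)},\qquad\alpha>1/2.\tag{8}$$

### B. The Optimal Set

*Proof of Theorem 1:* Lemma 1 with (7) and (8) gives (i) and the lower bounds in (ii) and (iii).

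The mean of $e^{\bar u}$ over $J$ is at least its mean over the interval from which $x^\circ$ is drawn. Hence, given $R$, $\Lambda^\circ$ is at most the first-order score of a uniform sample of size $T^\circ$.

In (ii), $\log(1/\pi)$ is bounded in probability by (2), and $d=o(\sqrt\tau)$. So (3) and (7) give $E|O_1|/n\le1-\Phi(s)+o(1)$. Together with the lower bound, this implies convergence in probability.

In (iii), choose $\theta$ so that $z=(2\alpha)^{1/3}$. Then (4) and (6) give
$$E|O_1|\le T^{z-1+\alpha/z^2+o(1)}=T^{\varphi(\alpha)+o(1)},$$
and Markov's inequality completes the proof. ∎

### C. The Admissible Set

*Proof of Theorem 2:* By the ballot theorem, one record dominates another with probability $1/(T+1)$. A union bound settles the case $\alpha<1$.

For $\alpha\ge1$, let $q(x)$ be the probability that an independent record dominates $x$. We shall find many records for which $q$ is much smaller than $e^{-\Lambda}$.

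*Step 1: Counting faces.* Fix $\theta\in(0,1)$, so that $z>1$, and tilt the law of the walk by $e^{\theta L}/a_T$. The formulas of Section III.A show that, under the tilt, $L/\tau\to z^3/2$ in probability and $D(T,S_T)$ is bounded in probability.

The expected number of faces of length $k$ is now $(z_k/k)\,a_{T-k}/a_T$. The expected number of ordered pairs of distinct faces of lengths $k$ and $l$ is $(z_kz_l/kl)\,a_{T-k-l}/a_T$. For large $T$, $a_j\le2a_T$ for all $j\le T$. Given the lengths, the slopes $Y/k$ are independent gamma variables with mean one and shape $k/z^2$.

Call a face a *candidate* if $T^{1/4}\le k\le T^{1/2}$ and its slope lies in $[1-3z/\sqrt k,\,1-2z/\sqrt k]$. The expected number of candidates is $(\Phi(3)-\Phi(2)+o(1))z\tau/4$. Call a candidate *good* if no other face has a slope within $1/(20\sqrt k)$ above its own.

By Stirling's inequality, the slope of a face of length $l$ has density at most $(\sqrt l/z)e^{-l/2k}$ on $[1/2,1-z/\sqrt k]$. The expected number of offending faces per candidate is therefore at most
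$$(1+o(1))\sum_l\frac{2z_l}{l}\cdot\frac1{20\sqrt k}\cdot\frac{\sqrt l}{z}e^{-l/2k}\to\frac{\sqrt{2\pi}}{10}<\frac12 .$$
The total number of faces has second moment $O(\tau^2)$. By the Paley–Zygmund inequality, there are at least $c_1z\tau$ good faces with tilted probability bounded away from zero, where $c_1>0$ is absolute.

Undoing the tilt gives an event $\mathcal E$ with
$$P(\mathcal E)\ge T^{3z/2-1-z^3/2-o(1)}.$$
On $\mathcal E$ there are at least $c_1z\tau$ good faces, $L=O(\tau)$, and $\Lambda\ge(z^3/2-o(1))\tau$.

*Step 2: Bounding $q$ on $\mathcal E$.* Order the faces by increasing slope. Let $t_j$ be the right endpoint of the $j$th piece of $\hat g$, let $\beta_j$ be the drop of $\log\hat g$ there, and put $D_j=N_y(t_j)-N_x(t_j)$. If $y$ dominates $x$, then all $D_j\ge0$ and the last one vanishes. Summation by parts then gives $\sum_t\log\hat g(y_t)=\Lambda+\sum_j\beta_jD_j$, with the last face omitted. Hence
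$$q(x)\le e^{-\Lambda}\,E_{\hat g}\prod_{j\text{ good}}e^{-\beta_jD_j}1\{D_j\ge0\}.$$

Faces of slope at most $1-T^{-1/4}$ have total length at most $2L\sqrt T<T/2$. So the product depends only on observations in an initial interval of $\hat g$-probability $1/2$. On that interval, the law of the sample has density at most $2$ relative to a Poisson process of intensity $T\hat g$.

For the Poisson process, the differences $D_j-D_{j-1}$ are independent centered Poisson variables whose variances are the face lengths. At a good face of length $k$, whatever the past, $P(0\le D_j\le\sqrt k)\le1/2$ for large $T$. Also $\beta_j\ge1/(40\sqrt k)$. Each good face thus contributes a factor of at most $(1+e^{-1/40})/2$. For an absolute $c_0\in(0,1/4]$ we obtain
$$q\le T^{-z^3/2-2c_0z}\quad\text{on }\mathcal E.$$

*Step 3: Conclusion.* Choose $z$ with $z^3/2+c_0z=\alpha$. Then $z\ge1.1$, and $nq\to0$ uniformly on $\mathcal E$. Counting as in Lemma 1, whp
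$$|A_1|\ge T^{(3/2+c_0)z-1-o(1)}.$$
Concavity of the cube root gives $\varphi(\alpha)\le3z/2-1+c_0/z\le3z/2$. The two exponents therefore differ by at least $c_0(z-1/z)\ge c_0z/6>c_0\varphi(\alpha)/10$. Take $c=c_0/10$. ∎

## IV. The Square-Root Law for Risk-Averse Investors

Suppose that a rival $y$ dominates $x$ with probability about $1/n$. We shall write $y$ as an ordinary record $y'$ plus a drift of entropy about $\log n$. The fluctuation of $x-y'$ is $\sqrt2$ times that of a single record. A single record is therefore dominated by $1/\sqrt2$ times the drift, which has half the entropy, and Lemma 3 produces this drift from about $\sqrt n$ rivals.

*Proof of Theorem 3:* The ratio $E|O_U(m)|/m$ is the probability that a given record is optimal, so it is nonincreasing in $m$. Since $O_U\subseteq O_1$, Theorem 1 settles the case $n>T^2$. Assume $n\le T^2$.

Let $q(x)$ be the probability that an independent record $y$ has $P_yu\ge P_xu$ for all $u\in U$. Put $\mathcal E=\{q(x)\ge1/(n\tau)\}$. Then
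$$1-E|A_U(n)|/n\le P(\mathcal E)+1/\tau .$$
It suffices to construct, for each fixed $r_0>0$, a record $x'$ that is beaten by a mixture of $m-1$ fresh records with probability at least $P(\mathcal E)-200/r_0-o(1)$.

Work on the quantile scale. Put $\mu(t)=Tt(1-t)$ and $\delta(t)=\tau^{0.9}+\tau^{-0.1}\sqrt{\mu(t)}$.

*Step 1: Extracting the drift.* We use Marton's sequential coupling [16]. On $\mathcal E$, let $y$ be a record conditioned on the event defining $q(x)$. Off $\mathcal E$, let it be unconditioned. Let $g_i$ be the density of $y_i$ given $x,y_1,\dots,y_{i-1}$. At each step, couple $y_i$ maximally with a uniform variable $y_i'$. Then $y'$ is an ordinary record independent of $x$, and $\prod_ig_i(y_i)\le n\tau$.

Fix a small $s>0$, and put $h_s(v)=[s+(1-s)v-v^{1-s}]/s$. The product $\prod_i\big[g_i(y_i)^{-s}/\int g_i^{1-s}\big]$ has mean one, and $s\int h_s(g_i)\le-\log\int g_i^{1-s}$. By Markov's inequality, whp
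$$\sum_i\int h_s(g_i)\le\ell:=\log n+\sqrt\tau .\tag{9}$$

Let $\bar G$ be the distribution function of $T^{-1}\sum_ig_i$. For fixed $t$,
$$N_y(t)-N_{y'}(t)-T(\bar G(t)-t)$$
is a sum of martingale differences bounded by $2$. The $i$th has conditional variance at most $\int_I|g_i-1|$, where $I$ is the shorter of $[0,t]$ and $[t,1]$. Since $|v-1|\le C(h_s(v)+\sqrt{h_s(v)})$, on the event (9) these variances sum to at most $C(\tau+\sqrt{\tau\mu})\le C\tau^{0.6}\delta$.

Freedman's inequality [9] bounds the probability that such a sum exceeds $\delta$ in absolute value, while its conditional variances total at most $V$, by $2\exp(-\delta^2/(2V+2\delta))$. Here the bound is
$$2\exp\big(-c\tau^{0.3}-c\tau^{-0.7}\sqrt{\mu(t)}\big),$$
whose sum over the grid $t=j/T$ tends to zero. By a union bound, whp no cell $[j/T,(j+1)/T]$ contains more than $\delta(j/T)$ observations of $y'$.

Put $b'=1-T^{-3/4}$. Let $G^*$ be the greatest convex minorant of $\bar G$, replaced by its chord on $[b',1]$. Its density $g^*$ is regular, with $b=1-1/T$, and is obtained from the $g_i$ by averaging. Jensen's inequality and (9) give $T\int h_s(g^*)\le\ell$. Since $g^*$ is constant on $(b',1]$, this forces $g^*\le1+o(1)$. Interpolating between grid points, whp
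$$N_y(t)-N_{y'}(t)\ge T(G^*(t)-t)-C\delta(t),\qquad t\le b'.\tag{10}$$

Set $g=1+(g^*-1)/\sqrt2$. Comparing second derivatives shows that, for $0\le v\le1+o(1)$,
$$h\big(1+(v-1)/\sqrt2\big)\le\frac{1+o(1)}{2(1-s)}\,h_s(v).$$
Thus, if $s$ is small enough,
$$K(g)\le\tfrac12\log n+\tfrac12\eta\tau+o(\tau).\tag{11}$$

*Step 2: Constructing $x'$.* By Csörgő, Csörgő, Horváth, and Mason [6], a uniform sample of size $j$, with counting function $N$, can be coupled with a Brownian bridge $\mathbb B$ so that
$$\sup_t\frac{|N(t)-jt-\sqrt j\,\mathbb B(t)|}{1+(jt(1-t))^{1/3}}=O_P(1).$$
(Their bound is stated on $[1/j,1-1/j]$. Outside that interval each term is $O_P(1)$.)

Rescale $[r_0/T,1]$ to $[0,1]$. Conditionally on the observations below $r_0/T$, couple the remaining observations of $x$ and of $y'$ with bridges $\mathbb B_1$ and $\mathbb B_2$. Then $(\mathbb B_1-\mathbb B_2)/\sqrt2$ is a Brownian bridge independent of the low observations of $x$. Let $x'$ keep those low observations, and draw its others from the coupling with this bridge.

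Then $x'$ is distributed as an ordinary record. Since $1+\mu^{1/3}=o(\delta)$ uniformly in $t$, whp
$$\big|N_{x'}(t)-Tt-(N_x(t)-N_{y'}(t))/\sqrt2\big|\le\delta(t)\quad\text{for all }t.\tag{12}$$

Doob's inequality for the reverse martingale $N(t)/t$ shows that both $N_x(t)$ and $N_{x'}(t)$ lie in $[0.9Tt,1.1Tt]$ for all $t\ge r_0/T$, except with probability at most $200/r_0$. Below $r_0/T$ they are equal. Outside this exceptional event, therefore, $N_{x'}\ge N_x/\sqrt2$ everywhere.

*Step 3: Dominating $x'$.* Put
$$H=F_{x'}+(F_y-F_x)/\sqrt2 .$$
This is the distribution function of a signed measure of mass one. On $\mathcal E$, that measure gives every $u\in U$ a value of at least $P_{x'}u$. By Step 2, $H\ge0$. By (10) and (12), $H\ge G-C\delta/T$ on $[0,b']$.

Since $g$ is bounded above and away from zero, $G(1-G)$ is comparable to $t(1-t)$. Apply Lemma 2 with $\kappa=C'\tau^{0.9}$ and $\varepsilon=C'\tau^{-0.1}$, for a large constant $C'$. This gives $\tilde G\le H$ on $[0,b']$ and $\tilde G\le H-T^{-0.51}$ on $[1/3,2/3]$. By (11), $K(\tilde g)+2d\le\log(m-1)$. Lemma 3, applied to $\tilde g$, yields whp a mixture $M$ of the fresh records with $M\le\tilde G$ on $[0,b']$.

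For $u\in U$, with right derivative $u'$, the value of $M$ exceeds that of $H$ by
$$\int(H-M)(F(r))\,u'(r)\,dr.\tag{13}$$
The integrand is nonnegative where $F(r)\le b'$. By concavity, the interval $[Q(1/3),Q(2/3)]$ contributes at least $cT^{-0.51}u'(Q(2/3))$.

Consider the event that a record has more than $2T^{1/4}$ observations above the quantile $b'$, or a return above $T^{0.1}$. For an ordinary record its probability is smaller than every power of $T$, by the moment assumption. The same holds for $y$, whose density is at most $T^2\tau$. Now
$$H-M\ge-(1-F_{x'})-(1-F_y).$$
So whp the range $F(r)>b'$ contributes at least $-CT^{-0.65}u'(Q(2/3))$ to (13). Hence (13) is positive for all $u\in U$ simultaneously. On $\mathcal E$, outside the exceptional events, every investor strictly prefers $M$ to $x'$. ∎

## V. Higher-Order Optimal Sets

Assume the hypotheses of Theorem 4, and write $\Lambda=\Lambda_{U_k}$. The *blocks* are the intervals $I_j=[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. By regular variation, $Q'$ changes by at most a constant factor over two adjacent blocks.

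### A. The Upper Bound

We bound the expected maximum likelihood by chaining, in the manner of Opper and Haussler [17], and then apply (4). Fix $R\le T/2$, $0\le\ell\le\log n$, and $0<\varepsilon\le1/12$.

Let $\mathcal H$ consist of the constant $1$ and the $\nu$-densities proportional to $e^{\bar u}$, $u\in U_k$. Put $\rho=T^\circ\nu$ and, for an interval $I$,
$$s_I(g)=\sum_{x_t^\circ\in I}\log g(x_t^\circ)-\int_I(g-1)\,d\rho,\qquad K_I(g)=\int_Ih(g)\,d\rho .$$

If $\Lambda^\circ>\ell$, then some $g\in\mathcal H$ has $K_J(g)\le\ell\le s_J(g)$. To see this, choose $u$ with $s_J(g_1)>\ell$, where $g_\lambda\propto e^{\lambda\bar u}$. If $K_J(g_1)\le\ell$, take $g_1$. Otherwise choose $\lambda<1$ with $K_J(g_\lambda)=\ell$. The sample mean of $\bar u$ must exceed its mean under $g_\lambda$, or else Jensen's inequality would give $s_J(g_1)\le K_J(g_\lambda)$. Hence $s_J(g_\lambda)\ge\ell$.

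The sample $x^\circ$ is a Poisson process of intensity $\rho$, conditioned on an event of probability at least $c/\sqrt T$. At the cost of a factor $C\sqrt T$, we work with the unconditioned process.

Partition $J$ into the blocks of length at least $\tau^2/T$ and two end pieces of length $O(\tau^2/T)$. For a block $I$, let $I^+$ be its union with two blocks on each side, and put
$$Y_I=\sup\{s_I(g)-\varepsilon K_{I^+}(g):\ g\in\mathcal H,\ K_J(g)\le\log n\}.$$
For an end piece, let $Y_I$ be the supremum of $s_I(g)$ over all nondecreasing $g\ge0$. The $Y_I$ are independent and nonnegative. If $K_J(g)\le\ell\le s_J(g)$ for some $g\in\mathcal H$, their sum is at least $(1-5\varepsilon)\ell$. Therefore
$$P(\Lambda^\circ>\ell\mid R)\le C\sqrt T\,e^{-(1-6\varepsilon)\ell}\prod_IEe^{(1-\varepsilon)Y_I}.\tag{14}$$

*End pieces.* Write $\mu=\rho(I)$. If the piece contains $j$ points, then $Y_I$ is their first-order score plus $\mu h(j/\mu)$. The probability of $j$ points is at most $e^{-\mu h(j/\mu)}$. By (6),
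$$Ee^{(1-\varepsilon)Y_I}\le C_\varepsilon\sum_j(1+j)^{1/\sqrt\varepsilon}e^{-\varepsilon\mu h(j/\mu)}=T^{o(1)}.$$

*Blocks.* Here $\mu=\rho(I)\ge\tau^2/2$. Let $1\le r\le1+\sqrt{\log n}$, and consider $v=\log g$ for $g\in\mathcal H$ with $K_{I^+}(g)\le r^2$. Since $g$ is monotone and $r^2/\mu\to0$, we have $|v|\le Cr/\sqrt\mu$ on $I$ and on its left neighbor.

On the return scale, $v$ is a utility function in $U_k$ up to a constant, or is zero. For $w>0$, every term in the Taylor expansion of $v(a)-v(a-w)$ about $a$ is nonnegative, including the remainder of order $k$. Hence $|v^{(j)}(a)|w^j\le j!\,[v(a)-v(a-w)]$ for $1\le j<k$. Moreover, $v^{(k)}$ has one sign. After rescaling $Q(I)$ to $[0,1]$, it follows that
$$\sum_{j\le k}\|v^{(j)}\|_{L^1}\le Cr/\sqrt\mu .$$

Birman and Solomyak [4] prove that, for $k\ge2$, the unit ball of this norm has a uniform $\delta$-net with at most $\exp(C\delta^{-1/k})$ elements. Put $\gamma=r^{1/(2k+1)}$. Our class thus has nets $V_j$ of radius $2^{-j}\gamma/\sqrt\mu$, with $\log|V_j|\le C\gamma^22^{j/k}$.

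Let $v_j\in V_j$ be nearest to $v$, and let $\tilde N$ be the point process minus the measure $e^{v_0}\rho$. Since $e^a-1\ge a$,
$$s_I(e^v)\le s_I(e^{v_0})+\sum_{j\ge1}\int_I(v_j-v_{j-1})\,d\tilde N .$$
For fixed $v_0$, the factor $\exp s_I(e^{v_0})$ changes the intensity to $e^{v_0}\rho$. Let $X_j$ be the maximum of the $j$th integral over its possible integrands. These satisfy $2^j|v_j-v_{j-1}|\le3\gamma/\sqrt\mu\le1$. Under the new intensity, the Poisson exponential formula gives
$$Ee^{2^jX_j}\le|V_j||V_{j-1}|e^{C\gamma^2}.$$
Apply Hölder's inequality with exponents $2^j$ and sum over $v_0$. Because $k\ge2$,
$$E\sup_ve^{s_I(e^v)}\le|V_0|\exp\Big(C\gamma^2\sum_j2^{-j+j/k}\Big)\le e^{C\gamma^2}.$$
Splitting according to $(r-1)^2\le K_{I^+}(g)\le r^2$, for integers $r$, now gives
$$Ee^{Y_I}\le\sum_{r\ge1}\exp\big(Cr^{2/(2k+1)}-\varepsilon(r-1)^2\big)\le\exp\big(C\varepsilon^{-1/(2k)}\big).$$

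There are $O(\tau)$ blocks. By (14) and (4),
$$E|O_k|\le T^{6\varepsilon\alpha+C\varepsilon^{-1/(2k)}+o(1)},$$
with $C$ independent of $\alpha$ and $\varepsilon$. The choice $\varepsilon=\alpha^{-2k/(2k+1)}/12$ and Markov's inequality prove the upper bound in Theorem 4(ii).

### B. The Lower Bounds

**LEMMA 5.** *Let $x$ be a sample of size $T$ from $G$. Let $f_1,\dots,f_N$, with $N\to\infty$, have variances at least $c$ and second moments at most $C$ under $G$. Suppose that*
$$\int\Big(\sum_i|f_i|\Big)^2dG\le CN,\qquad\sum_if_i^+\le\sqrt T,\qquad\max_i\int_{|f_i|>\eta\sqrt T}f_i^2\,dG\to0\quad\text{for each }\eta>0.$$
*Then, for each sufficiently small $\delta>0$, whp some $v=\delta T^{-1/2}\sum_{i\in S}f_i$ satisfies*
$$\sum_tv(x_t)-T\log\int e^v\,dG\ge c'\delta N .$$
*The constant $c'>0$ and the range of $\delta$ depend only on $c$ and $C$.*

*Proof:* Put $Z_i=\sqrt T(P_xf_i-\int f_i\,dG)$ and $S=\{i:Z_i>0\}$. By Lindeberg's theorem, $EZ_i^+$ is bounded away from zero. By the Efron–Stein inequality, $\operatorname{Var}\sum_iZ_i^+\le2CN$. So whp $\sum_iZ_i^+\ge2c'N$. As $v\le1$, we have $e^v\le1+v+v^2$. The left side is therefore at least $\delta\sum_iZ_i^+-C\delta^2N$. ∎

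Use the indices $j$ with $T^{1/3}\le2^j\le T^{2/3}$, and write $Q(I_j)=[t_j,t_j+w_j]$. Fix a smooth function $\phi$ that vanishes on $[1,\infty)$, such that $(-1)^{k-1}\phi^{(k)}$ is nonnegative, supported in $[0,1]$, and at least $1$ on $[1/4,3/4]$. Put
$$\phi_j(r)=2^{j/2}\phi\big((r-t_j)/w_j\big).$$

A smooth function $u$ that vanishes far to the right and has $(-1)^{k-1}u^{(k)}\ge0$ is nonpositive and satisfies the sign conditions of $U_k$ weakly. This follows by integrating from the right. Such a function may be used in (1), as the limit of $u(r)-\delta e^{-r}\in U_k$.

Since $|\phi(r)|\le C(1-r)_+^{k-1}$ and $\xi<1/(2k-2)$, Potter's bounds for regularly varying functions give some $\zeta\in(0,1/2)$ with
$$|\phi_j(Q(p))|\le C2^{j/2}(2^jp)^{-\zeta}\,1\{p\le2^{-j}\}.\tag{15}$$
Also $|\phi_j|\ge c2^{j/2}$ below $t_j$. So in $L^2(F)$ the norms of the $\phi_j$ are comparable to one, their means tend to zero, and
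$$0\le\langle\phi_i,\phi_j\rangle\le C2^{-(1/2-\zeta)|i-j|}.$$
Consequently $\Psi=\sum_j\phi_j$ has $\|\Psi\|^2$ comparable to $\tau$. From (15) we also have
$$|\Psi(Q(p))|\le Cp^{-1/2},\qquad\int_0^{T^{-5/6}}\Psi(Q(p))^2\,dp\to0.\tag{16}$$

Lemma 5 applies with $G=F$ and $f_j=\phi_j$. It gives $\Lambda\ge\alpha_0\tau$ whp, for some $\alpha_0>0$. With Lemma 1, this proves Theorem 4(i).

Now let $\alpha\ge1$ and $m=\lfloor\alpha^{1/(2k+1)}\rfloor$. For a constant $c_1\in(0,1/2]$ to be chosen, define
$$u_0=\lambda T^{-1/2}\Psi,\qquad\text{where}\quad\tfrac12\lambda^2\|\Psi\|^2=\log n-c_1m\tau .$$
Then $\lambda$ is bounded as $T\to\infty$, and $\lambda\ge cm^{k+1/2}$ with $c$ independent of $\alpha$ and $c_1$.

Let $G_0$ have $F$-density $g_0\propto e^{u_0}$. The function $u_0$ is nonpositive and vanishes above the quantile $T^{-1/3}$, so $\log\int e^{u_0}dF=o(T^{-1/2})$. By (16), $g_0=1+o(1)$ above the quantile $T^{-5/6}$, and the region below contributes $o(1)$ to $T\int\log^2g_0\,dF$. Expanding $h$ about $1$, we find that $\sum_t\log g_0(x_t)$ has mean $\frac12\lambda^2\|\Psi\|^2+o(\tau)$ and variance $O(\tau)$ under sampling from $G_0$. Thus whp under $G_0$,
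$$\sum_t\log g_0(x_t)=\log n-c_1m\tau+o(\tau).\tag{17}$$

Divide the middle half of each $Q(I_j)$ into $m$ equal intervals. On each, place a rescaled copy of a fixed smooth bump, with height $\sqrt{m2^j}$. These functions $f_i$ have disjoint supports and number at least $cm\tau$. They satisfy the hypotheses of Lemma 5 under $G_0$, with constants independent of $\alpha$.

On its support, the $k$th derivative of $\delta f_i$ is at most $C\delta m^{k+1/2}2^{j/2}w_j^{-k}$ in absolute value. There, $(-1)^{k-1}\lambda\phi_j^{(k)}\ge\lambda2^{j/2}w_j^{-k}$. For a small $\delta$, independent of $\alpha$ and $c_1$, every function $u_0+v$ arising from Lemma 5 may therefore be used in (1). Hence whp under $G_0$,
$$\Lambda\ge\sum_t\log g_0(x_t)+c_2m\tau ,$$
where $c_2>0$ depends on neither $\alpha$ nor $c_1$.

Choose $c_1=\min(1,c_2)/2$. By (17), whp under $G_0$ the score exceeds $\log n+B$, while the likelihood ratio is at most $nT^{-c_1m+o(1)}$. Changing the measure back to $F$,
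$$nP(\Lambda>\log n+B)\ge T^{c_1m-o(1)}.$$
Since $m\ge\alpha^{1/(2k+1)}/2$, Lemma 1 completes the proof of Theorem 4. ∎

## VI. Conclusions

For independent returns with a common continuous distribution, the advantage of convex over pairwise dominance reported in [3] grows as a power of the sample length. At first order, mixtures begin to discard a substantial share of the choice set near $n=\sqrt T$, whereas pairwise comparisons need $n$ at least of order $T$. For any class of risk-averse investors, under a moment condition on gains, mixtures need at most the square root of the number of rivals that pairwise comparisons need, up to an arbitrarily small power of $T$. Under the tail conditions of Theorem 4, the exponents of the first-, second-, and third-order optimal sets grow like $\alpha^{1/3}$, $\alpha^{1/5}$, and $\alpha^{1/7}$.

These results also call for caution. Every alternative discarded in our model is truly as good as those retained, so a small sample optimal set is not by itself evidence of differences in quality. Adding further alternatives of any kind can only remove records from the optimal set. The upper bounds therefore also apply to any independent, identically distributed group within a larger choice set.

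We have not determined the exact exponent of the admissible set or the constants in Theorem 4. The error terms vanish slowly, and the limits should not be read as numerical predictions for 72 observations. Common factors in returns and portfolios of alternatives are not treated.
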